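\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Cc}{\mathcal{C}}

\begin{document}

\title{\textbf{Learning from Dependent Data under the Chernoff Bound Alone}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many dependent samples obey the Chernoff bound of $m$ independent observations for every fixed function. We determine what this property implies for learning. For VC dimension $d$ and a domain of $N$ points, the worst-case generalization gap is of order $\min\{1,\sqrt{d/m}+d\log\log N/m\}$ whenever $C\log^*N\le d\le\sqrt N$. No learning algorithm can improve the second term by more than a factor of order $\log\log\log N$. In particular, a countable class of VC dimension at most $13$ cannot be learned for any value of $m$.
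\end{abstract}

\section{Introduction}

For independent and identically distributed (iid) data, a class of classifiers is learnable exactly when its VC dimension is finite, and the required sample size does not depend on the input space \citep{VC71,BEHW89}. Independence enters the classical proof twice. It gives the Chernoff bound for each fixed classifier, and it permits the symmetrization that makes this bound uniform over the class. Several other generalization bounds need only the first ingredient. These include Occam's razor \citep{BEHW87}, the PAC-Bayes bound of \citet{Cat07}, and the mutual information bound of \citet{XR17}.

The Chernoff bound survives many kinds of dependence once the sample size is replaced by an effective size $m$. It holds for sampling without replacement \citep{Hoe63}, for dependency graphs \citep{Jan04}, and for read-$k$ families \citep{Fin92,GLSS15}. For random subsets, it is equivalent to the entropic independence of \citet{AJKPV22}. VC bounds for dependent data, on the other hand, have been obtained one model at a time: for mixing sequences \citep{Yu94}, for dependency graphs \citep{UAG05}, and for weakly interacting random fields \citep{DDDJ19,CLW26}. Each of these proofs uses further structure of its model.

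It is natural to ask whether such structure is needed, or whether the Chernoff bound by itself implies the VC theorem. To our knowledge, this has not been decided, and the best general guarantee on a domain of $N$ points is the union bound, of order $\sqrt{d\log N/m}$. In this paper, we answer the question. The iid rate is retained up to an additive term $d\log\log N/m$, and this term is necessary. The lower bounds use exchangeable samples of size $\lceil 2m\rceil$, so they lose only a factor of two in the Chernoff exponent.

\section{Setting and main results}

\noindent\textbf{Setting:}
Let $\Xc$ be a set of $N\ge16$ points, and let $\Hc\subseteq\{0,1\}^{\Xc}$ have VC dimension at most $d$, where $d\ge1$. The sample $Z=(Z_1,\dots,Z_n)$ takes values in $(\Xc\times\{0,1\})^n$ and has an arbitrary joint law. We write $P_n$ for its empirical measure and $\pi=\E P_n$ for its average marginal. The empirical and expected losses are
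\[
\Lc_Z(h)=P_n\{(x,y):h(x)\ne y\},\qquad \Lc(h)=\pi\{(x,y):h(x)\ne y\}.
\]
The sample is \emph{realizable} if $\Lc(h)=0$ for some $h\in\Hc$. A learner is a possibly randomized map from samples to classifiers $\hat h$. It is \emph{proper} if $\hat h\in\Hc$ always. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\log^*x$ is the number of applications of $\log_2$ needed to bring $x$ to at most $1$.

\begin{definition}
Let $m\ge1$. The sample is \emph{$m$-Chernoff} if every real function $\varphi$ satisfies
\begin{equation}\label{eq:ch}
\E\exp(m\,P_n\varphi)\le(\pi e^{\varphi})^m .
\end{equation}
\end{definition}

The right-hand side is the exact value for $m$ independent draws from $\pi$. By Jensen's inequality, an $m$-Chernoff sample is also $m'$-Chernoff for $1\le m'\le m$. One may take $m=n$ for independent data and for sampling without replacement, $m=n/\chi$ for a dependency graph of fractional chromatic number $\chi$, and $m=n/k$ for a read-$k$ family or a $k$-entropically independent $n$-subset.

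\medskip
\noindent\textbf{Main results:}
We begin with the upper bound.

\begin{theorem}\label{thm:up}
Every $m$-Chernoff sample satisfies
\[
\E\sup_{h\in\Hc}|\Lc_Z(h)-\Lc(h)|\le C\left(\sqrt{\frac dm}+\frac{d\log\log N}{m}\right).
\]
If the sample is realizable and $m\ge2d$, then every proper learner with $\Lc_Z(\hat h)=0$ satisfies $\E\Lc(\hat h)\le C\frac dm\left(\log\frac md+\log\log N\right)$.
\end{theorem}

\begin{remark}
Suppose that inputs are stored in $b$ bits. To reach accuracy $\varepsilon$, the union bound needs $m$ of order $db/\varepsilon^2$, whereas Theorem \ref{thm:up} needs $d/\varepsilon^2+(d\log b)/\varepsilon$. The proof uses \eqref{eq:ch} only for multiples of indicator functions.
\end{remark}

The next theorem shows that the additional term has the right order.

\begin{theorem}\label{thm:proper}
Let $N\ge C$, $m\ge1$ and $C\log^*N\le d\le\sqrt N$. There is a class of VC dimension at most $d$ on $N$ points such that, for every proper learner, some realizable, exchangeable, $m$-Chernoff sample of size $\lceil2m\rceil$ gives
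\[
\E\Lc(\hat h)\ge c\min\left\{1,\frac{d\log\log N}{m}\right\}.
\]
\end{theorem}

\begin{remark}
Empirical risk minimization is proper, and its excess loss is at most twice the gap in Theorem \ref{thm:up}. Moreover, an excess loss of order $\min\{1,\sqrt{d/m}\}$ is unavoidable already for iid data \citep[Chapter 5]{AB99}. In the range of Theorem \ref{thm:proper}, the worst-case expected gap and the worst-case minimax excess loss of proper learning are therefore both
\[
\Theta\left(\min\left\{1,\ \sqrt{\frac dm}+\frac{d\log\log N}{m}\right\}\right).
\]
\end{remark}

Finally, we remove the restriction to proper learners and allow constant VC dimension.

\begin{theorem}\label{thm:all}
Let $N\ge C$, $m\ge1$ and $13\le d\le\sqrt N$. There is a class of VC dimension at most $d$ on $N$ points such that, for every learner, some realizable, exchangeable, $m$-Chernoff sample of size $\lceil2m\rceil$ gives
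\[
\E\Lc(\hat h)\ge c\min\left\{1,\frac{d\log\log N}{m\log\log\log N}\right\}.
\]
Furthermore, there is a countable class of VC dimension at most $13$ on a countable domain such that, for every $n\ge2$ and every learner, some realizable, exchangeable, $(n/2)$-Chernoff sample of size $n$ gives $\E\Lc(\hat h)\ge1/3$.
\end{theorem}

\begin{remark}
\citet{CLW26} obtain the optimal VC rate under Dobrushin's condition. They chain a tail bound for single sets down to a small scale, and they treat rarer sets by a replacement argument that relies on the influence matrix. Our lower bounds show that a step of the second kind cannot be derived from \eqref{eq:ch}. A double logarithm of the domain size also appears in lower bounds on the information revealed by proper consistent learners of iid data \citep{BMNSY18,NSY18}, and \citet{LM20} exhibit a limitation of PAC-Bayes bounds for thresholds. In those settings learning remains possible and only a method of analysis fails. In Theorem \ref{thm:all}, the learning task itself is impossible.
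\end{remark}

\section{Proofs of main theorems}

\subsection{Proof of Theorem \ref{thm:up}}

The proof is a chaining argument in the style of \citet{Dud78}. At small scales, the Poisson-type tail in \eqref{eq:ch} allows each scale to be the square of the previous one. We need two lemmas.

\begin{lemma}[\citealp{Hau95}]\label{lem:net}
Let $\mathcal A$ be a family of sets of VC dimension at most $d$, let $\pi$ be a probability measure, and let $0<\eta\le1$. There is a subfamily of at most $e(d+1)(2e/\eta)^d\le(30/\eta)^d$ sets that contains, for each $A\in\mathcal A$, a set $A^\eta$ with $\pi(A\triangle A^\eta)\le\eta$.
\end{lemma}

\begin{lemma}\label{lem:max}
Let the sample be $m$-Chernoff, let $B$ range over $K$ sets with $\pi B\le\eta$, and put $H=\log(2K)$. Then
\begin{align}
\E\max_B|P_nB-\pi B|&\le2\sqrt{\eta H/m}+2H/m,\label{eq:max1}\\
\E\max_BP_nB&\le\frac{H+m\eta e^\lambda}{\lambda m}\qquad(\lambda>0),\label{eq:max2}\\
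\E\max_B\left(\tfrac12\pi B-P_nB\right)&\le H/m.\label{eq:max3}
\end{align}
\end{lemma}

\begin{proof}
For real $\lambda$, \eqref{eq:ch} gives $\E\exp(\lambda mP_nB)\le\exp(m(e^\lambda-1)\pi B)$. We combine this with $\E\max_BY_B\le\log\sum_B\E e^{Y_B}$. Positive $\lambda$ yields \eqref{eq:max2}, and $\lambda=-1$ yields \eqref{eq:max3}. For $0<\lambda\le1$ we have $e^{\pm\lambda}-1\mp\lambda\le\lambda^2$, so the left side of \eqref{eq:max1} is at most $H/(\lambda m)+\lambda\eta$. Take $\lambda=\min\{1,\sqrt{H/(m\eta)}\}$.
\end{proof}

We may assume that $u=d/m\le1/2$. Let $A$ range over the error sets $\{(x,y):h(x)\ne y\}$, $h\in\Hc$. They form a family of VC dimension at most $d$ on $2N$ points. Put $j_0=\lceil2\log_2(1/u)\rceil$ and $\eta_0=2^{-j_0}\le u^2$.

For $1\le j\le j_0$, the two set differences between $A^{2^{-j}}$ and $A^{2^{-j+1}}$ have measure at most $3\cdot2^{-j}$, and they take at most $e^{Cdj}$ values as $A$ varies. The set $A^1$ can be chosen independently of $A$. Summing \eqref{eq:max1} over $j$, we obtain
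\begin{equation}\label{eq:coarse}
\E\sup_A|P_nA^{\eta_0}-\pi A^{\eta_0}|\le C\sqrt u+C\sum_{j=1}^{j_0}\left(\sqrt{2^{-j}ju}+ju\right)\le C\sqrt u .
\end{equation}

Next, let $\eta_{k+1}=\eta_k^2$. The sets $A^{\eta_k}\triangle A^{\eta_{k+1}}$ have measure at most $2\eta_k$ and take at most $\eta_k^{-Cd}$ values. Since $m\sqrt{\eta_k}\le d$, inequality \eqref{eq:max2} with $\lambda=\frac12\log(1/\eta_k)$ gives
\[
\E\sup_AP_n(A^{\eta_k}\triangle A^{\eta_{k+1}})\le\frac{Cd\log(1/\eta_k)+2m\sqrt{\eta_k}}{\frac m2\log(1/\eta_k)}\le Cu .
\]
For $k_1=\lceil\log_2\log_2N\rceil$ we have $\eta_{k_1}\le u/N$. Hence every $A\triangle A^{\eta_{k_1}}$ lies in the fixed set $\{z:\pi\{z\}\le u/N\}$, whose expected empirical measure is at most $2u$. Therefore
\begin{equation}\label{eq:fine}
\E\sup_AP_n(A\triangle A^{\eta_0})\le Cuk_1+2u\le Cu\log\log N .
\end{equation}
The first claim follows from \eqref{eq:coarse}, \eqref{eq:fine} and $\pi(A\triangle A^{\eta_0})\le u^2$. For the second, note that $P_nA=0$ implies
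\[
\pi A\le u^2+2\left(\tfrac12\pi A^{\eta_0}-P_nA^{\eta_0}\right)+2P_n(A\triangle A^{\eta_0}),
\]
and apply \eqref{eq:max3} and \eqref{eq:fine}.\qed

\subsection{Proof of Theorem \ref{thm:proper}}

We call the indices of a sample \emph{sites}. Both lower bounds use random variables $W_1,\dots,W_\ell$ such that
\begin{equation}\label{eq:cs}
\E\prod_i\psi_i(W_i)\le\prod_i\left(\E\psi_i(W_i)^2\right)^{1/2}\qquad\text{for all }\psi_i\ge0 .
\end{equation}
The first lemma produces such variables. When all its shifts are zero, it is the inequality of \citet{Fin92} for read-$2$ families.

\begin{lemma}\label{lem:pad}
Let $R_1,\dots,R_T$ be independent, each uniform on a finite abelian group; we call them \emph{pads}. At step $t$, one prescribed site receives $R_t$, and at most one other prescribed site receives $R_t+\sigma_t(R_1,\dots,R_{t-1})$, where $\sigma_t$ is any function. Let $W_i$ be the list of values received by site $i$. Then each $W_i$ is uniform on the corresponding product of groups, and \eqref{eq:cs} holds.
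\end{lemma}

\begin{proof}
Each value delivered at step $t$ is uniform given $R_1,\dots,R_{t-1}$, which proves the first claim. Define $\Psi_{i,t}\ge0$ by letting $\Psi_{i,t}^2$ be the average of $\psi_i^2$ over the entries that site $i$ receives after step $t$, with the earlier entries fixed at their actual values. Then $\E[\Psi_{i,t}^2\mid R_1,\dots,R_{t-1}]=\Psi_{i,t-1}^2$. At most two factors of $\prod_i\Psi_{i,t}$ change at each step, so this product is a supermartingale by the Cauchy--Schwarz inequality. Comparing $t=T$ with $t=0$ gives \eqref{eq:cs}.
\end{proof}

The two receivers at step $t$ jointly determine $\sigma_t$, and we say that they \emph{share} it. This is two-party secret sharing \citep{Sha79}.

A \emph{hard block} with $\ell$ sites consists of a class on a finite domain $U$, a random target in the class, and random examples $\xi_1,\dots,\xi_\ell$ labeled by the target, with two properties. First, the examples satisfy \eqref{eq:cs} conditionally on the target. Second, for every $i$, every learner trained on $\xi_1,\dots,\xi_\ell$ errs with probability at least $1/3$ on a fresh example drawn from the conditional law of $\xi_i$ given the target. A block is \emph{hard for proper learners} if the second property is required only of proper learners.

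\begin{lemma}\label{lem:block}
Suppose that a hard block has $\ell$ sites and VC dimension at most $D$. For each $k\ge1$ and $m\ge1$, there is a class of VC dimension at most $kD$ on $k|U|+1$ points such that, for every learner, some realizable, exchangeable, $m$-Chernoff sample of size $n=\lceil2m\rceil$ gives $\E\Lc(\hat h)\ge\frac13\min\{1,k\ell/n\}$. The same statement holds with proper learners in both the hypothesis and the conclusion.
\end{lemma}

\begin{proof}
Take $k$ disjoint copies of $U$ and an extra point. A classifier chooses a member of the block's class on each copy and vanishes at the extra point. Draw independent targets and examples for the copies. Keep $\min\{n,k\ell\}$ of the examples, and fill any remaining sites with the extra point, labeled $0$.

Given the target, the resulting sample satisfies \eqref{eq:cs}. Taking $\psi_i=e^{\varphi/2}$ and using the inequality of arithmetic and geometric means, we get
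\[
\E\exp\left(\tfrac n2P_n\varphi\right)\le\prod_{i=1}^n\left(\E e^{\varphi(Z_i)}\right)^{1/2}\le(\pi e^\varphi)^{n/2}.
\]
A uniformly random permutation makes the sample exchangeable and leaves $P_n$ unchanged.

A learner for one copy can simulate the other copies and the permutation. Thus each retained site contributes at least $1/(3n)$ to $\E\Lc(\hat h)$, averaged over the target. Some target attains this average.
\end{proof}

To see the mechanism, give $\ell$ sites a private pad each, and let every pair of sites $v<w$ share the list $(W_1,\dots,W_{v-1})$. Among any three sites, the last two determine the first. The possible samples, viewed as sets $\{(i,W_i):i\le\ell\}$, therefore form a family of VC dimension at most $2$. Each of them has small $\pi$-measure if the private pads are long, yet one of them has empirical measure $1$. Here the length of $W_v$ grows by a factor of order $\ell$ per site. The next lemma uses groups of sites to obtain a constant factor.

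\begin{lemma}\label{lem:code}
Let $J\ge2$ and $s=\log^*J$. There are a prime power $q\ge4$, nonzero vector spaces $V_1,\dots,V_{sJ}$ over $\F_q$ with $\log\log|V_i|\le CJ$, and a subspace $\Cc\subseteq\bigoplus_iV_i$ with the following properties.
\begin{enumerate}
\item[(a)] A uniform codeword $W\in\Cc$ has uniform coordinates and satisfies \eqref{eq:cs}.
\item[(b)] Every set $I$ of more than $7s$ sites contains a site $i$ such that, on $\Cc$, coordinate $i$ is a function of the coordinates in $I\setminus\{i\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Arrange the sites in groups $1,\dots,J$ of size $s$. We draw pads from $\F_q$ in $J$ stages. Let $D_u$ be the number of pads drawn in stages $1,\dots,u$, and let $S_u\in\F_q^{D_u}$ be their list. We also regard $S_u$ as a polynomial of degree less than $D_u$.

In stage $v$, every site of group $v$ receives one private pad. In addition, for each $u<v$, fresh pads are used as follows.
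\begin{enumerate}
\item[(i)] Every pair of sites in group $v$ shares $\lceil4^{v-u}D_u/s^2\rceil$ evaluations of $S_u$. No evaluation point is used twice for the same $u$.
\item[(ii)] Whenever $w>v$ and $s^2(w-v)\le4^{v-u}$, every pair consisting of a site in group $v$ and a site in group $w$ shares all of $S_u$.
\end{enumerate}
For each $u$ there are at most $4^{v-u}$ pairs in (ii). With $D_0=0$, it follows that
\[
D_v\le D_{v-1}+Js^2+2\sum_{u<v}4^{v-u}D_u .
\]
Since $\frac1{20}+\frac1{20}+2\sum_{g\ge1}5^{-g}<1$, induction gives $D_v\le20^vJs^2$. These numbers do not depend on $q$. Let $q$ be the least power of two that is at least $\max\{4,D_J\}$. Then there are enough evaluation points, and the space $V_i$ of lists received by site $i$ has size at most $q^{D_J}$. Hence $\log\log|V_i|\le CJ$.

All received values are linear in the pads. Let $\Cc$ be the image of this linear map. Property (a) follows from Lemma \ref{lem:pad}.

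For (b), suppose that no coordinate in $I$ is determined by the others. Let $u$ be the first group that meets $I$, and let $a_g$ be the number of sites of $I$ in group $u+g$. The coordinates in group $u$ are functions of $S_u$, so the sites of $I$ in later groups cannot determine $S_u$. By (i), this forces $\binom{a_g}2 4^g/s^2<1$ for $g\ge1$. Consequently,
\[
\sum_{g\ge1}\max\{a_g-1,0\}\le\sum_{g\ge1}\sqrt2\,s\,2^{-g}=\sqrt2\,s .
\]
By (ii), if $1\le g<g'$ and $a_g,a_{g'}\ge1$, then $g'-g>4^g/s^2$. When $g>2\log_2s$, this implies $g'>2^g$. Thus at most $2\log_2s+\log^*J+1$ values $g\ge1$ have $a_g\ge1$. Altogether, $|I|\le s+\sqrt2s+2\log_2s+s+1\le7s$.
\end{proof}

We now construct a block that is hard for proper learners. Let $U=\{(i,x,a):i\le sJ,\ x,a\in V_i\}$. For $z\in\Cc$ and $\lambda\in\F_q$, define
\[
h_{z,\lambda}(i,x,a)=\mathbf 1\{a=z_i+\lambda x\}.
\]
A shattered set is labeled entirely $1$ by some classifier. After subtracting the parameters of that classifier, we see that the corresponding pairs $(i,x)$ are shattered by the sets $\{(i,x):z_i+\lambda x=0\}$. For $\lambda\ne0$, these sets are graphs of codewords. For $\lambda=0$, they are the sets $\{(i,x):z_i=0\}$. Neither family shatters two points with the same site, so each has VC dimension at most $7s$ by Lemma \ref{lem:code}(b). By the Sauer--Shelah lemma, their union has VC dimension at most $14s+1\le15s$.

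Choose the target $(z,\lambda)$ uniformly, and let $W$ be an independent uniform codeword. The example at site $i$ is $(i,W_i,z_i+\lambda W_i)$ with label $1$. Given the target, these examples satisfy \eqref{eq:cs}. For every $\lambda$, the pair $(W,z+\lambda W)$ is uniform on $\Cc^2$. A proper learner therefore outputs some $h_{z',\lambda'}$ with $\lambda'\ne\lambda$ with probability $1-1/q$. In that case $z_i'+\lambda'x=z_i+\lambda x$ for exactly one $x\in V_i$. The error probability at each site is thus at least $(1-1/q)^2>1/3$.

Take $J=\lfloor c\log\log N\rfloor$ with $c$ small enough that $|U|\le\sqrt N$, and put $k=\lfloor d/(15s)\rfloor$. The assumptions of the theorem give $k\ge1$, $k|U|+1\le N$ and $ksJ\ge dJ/30$. Theorem \ref{thm:proper} follows from Lemma \ref{lem:block}, after adding unused points on which all classifiers vanish.\qed

\subsection{Proof of Theorem \ref{thm:all}}

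The classifiers will again be graphs of functions, and the sample will reveal the target function at one position per site. To defeat all learners, we arrange that its value at a fresh position is still uniformly distributed. The construction borrows the masking techniques of private simultaneous messages \citep{FKN94} and conditional disclosure of secrets \citep{GIKM00}. Fix $\ell\ge2$ and $t=\lceil\log_2(8\ell)\rceil$. All arithmetic is in characteristic two.

\medskip
\noindent\textbf{Positions:}
We define $\F_2$-vector spaces $V_1,\dots,V_\ell$ recursively. An element $x\in V_v$ consists, for each site $w\ne v$, of a \emph{tag} $x[w,0]\in\F_2^t$ and of entries $x[w,u]\in V_u$ for $1\le u<\min\{v,w\}$. Since $\dim V_v\le\ell(t+\sum_{u<v}\dim V_u)$, we have $t+\dim V_v\le t(\ell+1)^\ell$.

Generate $W_v\in V_v$ by processing the pairs $v<w$ in increasing order of $v$. Draw $W_v[w,0],\dots,W_v[w,v-1]$ independently and uniformly, and set
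\[
W_w[v,0]=W_v[w,0],\qquad W_w[v,u]=W_v[w,u]+W_u\quad(1\le u<v).
\]
By Lemma \ref{lem:pad}, each $W_v$ is uniform and \eqref{eq:cs} holds.

For a triple of sites $S=\{u<v<w\}$, define linear maps on $V_u,V_v,V_w$, with values in $\F_2^t\oplus V_u$, by
\[
\Delta^S_u(x)=(0,x),\qquad\Delta^S_v(x)=(x[w,0],x[w,u]),\qquad\Delta^S_w(x)=(x[v,0],x[v,u]).
\]
The \emph{defect} of positions $(x_i)_{i\in S}$ is $\sum_{i\in S}\Delta_i^S(x_i)$. Every triple in $W$ has defect zero. We call $x\in V_i$ \emph{generic} if each of its tags differs from the corresponding tag of $W_i$. A generic $x$ satisfies $x\ne W_i$ and $\Delta^S_i(x)\ne\Delta_i^S(W_i)$ for all $S\ni i$.

\medskip
\noindent\textbf{Functions:}
Let $\F$ be the field with $2^{t(\ell+1)^\ell}$ elements. Using fixed $\F_2$-linear injections, we regard tags, positions and values of the maps $\Delta_i^S$ as scalars in $\F$. We define functions $y_i:V_i\to\F^{L_i}$ that depend on a parameter vector $\theta$ over $\F$.

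Start with a single parameter and proceed through stages $v=1,\dots,\ell$. Let $\theta_{<v}$ be the list of parameters present before stage $v$. Each step below introduces new free parameters and appends components to some of the functions $y_i$ with $i\ge v$. Hence $y_u$ is complete after stage $u$. Stage $v$ consists of the following steps.

\begin{enumerate}
\item[(A)] For each $u,w$ with $u<v<w$, introduce $p,g\in\F^{L_u}$ and append
\begin{align*}
&p+x[w,0]\,g+y_u(x[w,u])&&\text{to }y_v(x),\\
&p+x[v,0]\,g+y_u(x[v,u])+y_u(0)&&\text{to }y_w(x).
\end{align*}
\item[(B)] For each ordered pair of disjoint triples $S,S'$ with $\min(S\cup S')=v$, introduce vectors $\beta$ and $(p_i)_{i\in S\cup S'}$ of the same length as $\theta_{<v}$. Two of the $p_i$ in each triple are free and the third is their sum. Put $\beta'=\beta+\theta_{<v}$. Append $p_i+\Delta_i^S(x)\beta$ to $y_i(x)$ for $i\in S$, and append $p_i+\Delta_i^{S'}(x)\beta'$ to $y_i(x)$ for $i\in S'$.
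\item[(C)] Let $\rho$ be the list of all parameters introduced so far. Introduce $p,g$ of the same length as $\rho$, and append $p+xg+x^2\rho$ to $y_v(x)$.
\end{enumerate}

By induction, $y_i(x)$ is linear in $\theta$ and is $\F_2$-affine in $x$; note that squaring is additive. Moreover, $y_u$ depends only on the parameters present at the end of stage $u$. Affinity gives $y_u(a)+y_u(b)+y_u(0)=y_u(a+b)$. It follows that
\begin{equation}\label{eq:A}
\parbox{0.82\textwidth}{if $(x_u,x_v,x_w)$ has defect zero, then the two components in (A), evaluated at $x_v$ and $x_w$, add up to $y_u(x_u)$.}
\end{equation}

Our domain and classifiers are
\[
U=\{(i,x,a):i\le\ell,\ x\in V_i,\ a\in\F^{L_i}\},\qquad h_\theta(i,x,a)=\mathbf1\{a=y_i(x)\}.
\]
Each step appends to a given $y_i$ no more coordinates than the number of parameters it introduces. So $L_u$ is at most the number of parameters after stage $u$, and a stage multiplies the number of parameters by at most $C\ell^6$. Therefore
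\begin{equation}\label{eq:size}
\log\log|U|\le C\ell\log\ell .
\end{equation}

\begin{lemma}\label{lem:vc}
The class $\{h_\theta\}$ has VC dimension at most $13$. This remains true if the zero classifier is added.
\end{lemma}

\begin{proof}
A nonempty shattered set is labeled entirely $1$ by some $h_{\theta_0}$. Subtracting $\theta_0$, we obtain an equally large set $I$ of pairs $(i,x)$ such that every nonempty subset of $I$ equals $\{(i,x)\in I:y_i(x)=0\}$ for some $\theta$. In particular, vanishing on a nonempty part of $I$ never forces vanishing at another point of $I$.

Suppose that $y_v$ vanishes at three distinct positions. Then the quadratic polynomial in (C) is zero, so all parameters up to the end of stage $v$ are zero. Hence $y_1,\dots,y_v$ vanish identically. It follows that $I$ has at most three points at its first occupied site and at most two at every other site.

By \eqref{eq:A}, no three points of $I$ at distinct sites have defect zero. Suppose that $I$ occupies at least seven sites. Choose one point at each of the last six, split these sites into triples $S,S'$, and let $v=\min(S\cup S')$. Assume that the functions vanish at the six points. Adding the components (B) over $S$ shows that $\beta$ times a nonzero defect is zero, so $\beta=0$. In the same way $\beta'=0$. Thus $\theta_{<v}=0$, and the function at the first occupied site vanishes identically. This is a contradiction. We conclude that $|I|\le3+5\cdot2=13$.
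\end{proof}

\begin{lemma}\label{lem:hide}
Fix a possible value of $W$, a site $i$, and a generic $x\in V_i$. If $\theta$ is uniform, then $y_i(x)$ is uniform on $\F^{L_i}$ and independent of $(y_j(W_j))_{j\le\ell}$.
\end{lemma}

\begin{proof}
By linearity, it suffices to find, for each $a\in\F^{L_i}$, a parameter vector with $y_j(W_j)=0$ for all $j$ and $y_i(x)=a$. We choose the parameters in the order in which they were introduced. At each step, we make the new components vanish at the positions $W_j$. If the step involves site $i$, we also make the difference between the new components at $x$ and at $W_i$ equal to the prescribed part of $a$.

In a step (A) involving site $i$, this difference is a nonzero multiple of $g$ plus a term fixed by earlier choices, because the tags differ. We choose $g$ to give it the prescribed value. If site $i$ is not involved, $g$ is arbitrary. We already have $y_u(W_u)=0$, so \eqref{eq:A} shows that the two new components take the same value at $W_v$ and $W_w$. One choice of $p$ makes both zero.

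In a step (B), the difference is a nonzero multiple of $\beta$ if $i\in S$, and a nonzero multiple of $\beta'$ if $i\in S'$. At most one of these cases occurs, so $\beta$ can be chosen as required. We then take $p_j=\Delta_j^S(W_j)\beta$ for $j\in S$ and $p_j=\Delta_j^{S'}(W_j)\beta'$ for $j\in S'$. These vectors sum to zero on each triple because $W$ has zero defects. They are therefore admissible, and the new components vanish at $W$.

In the step (C) with $v=i$, the difference is $(x+W_i)g+(x+W_i)^2\rho$. Since $x\ne W_i$, we can prescribe it by choosing $g$. In every step (C), we finish by choosing $p$ so that the component vanishes at $W_v$.
\end{proof}

We now verify that the class gives a hard block. Choose the target $\theta$ uniformly and independently of $W$. Independently at each site $i$, let $a_i=y_i(W_i)$ with probability $1/2$, and otherwise let $a_i$ be uniform on $\F^{L_i}$. The example $\xi_i$ is the point $(i,W_i,a_i)$ labeled by $h_\theta$. For fixed $\theta$, apply \eqref{eq:cs} for $W$ to the functions $\E[\psi_i(\xi_i)\mid W_i]$ and use Jensen's inequality. This proves \eqref{eq:cs} for the examples.

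The training data depend on $\theta$ only through $(y_j(W_j))_{j\le\ell}$. In a fresh example $(i,x,a)$ at site $i$, the position $x$ is uniform and independent of $(W,\theta)$, so it is generic with probability at least $1-\ell2^{-t}\ge7/8$. Condition on the training data, on $\hat h$, and on a generic $x$. Let $r$ be the fraction of values $a$ with $\hat h(i,x,a)=1$. By Lemma \ref{lem:hide}, $y_i(x)$ is still uniform. The conditional error probability is therefore at least
\[
\frac12(1-r)+\frac12\,r\left(1-|\F|^{-L_i}\right)\ge\frac7{16}.
\]
As $\frac78\cdot\frac7{16}>\frac13$, the block is hard.

For the first assertion of the theorem, take $\ell=\lfloor c\log\log N/\log\log\log N\rfloor$ with $c$ small enough that \eqref{eq:size} gives $|U|\le\sqrt N$. Apply Lemmas \ref{lem:block} and \ref{lem:vc} with $k=\lfloor d/13\rfloor$, and add unused points as before.

For the second assertion, take the disjoint union of the domains over all $\ell\ge2$, and extend every classifier by zero outside its own domain. A shattered set lies in a single domain, so the VC dimension is at most $13$ by Lemma \ref{lem:vc}. For a given $n$, apply Lemma \ref{lem:block} with $\ell=n$, $k=1$ and $m=n/2$; the extra point is then not needed.\qed

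\section{Discussion and conclusion}

We have shown that the Chernoff bound for fixed functions does not imply the VC theorem. It implies the iid rate up to an additive term $d\log\log N/m$. For $C\log^*N\le d\le\sqrt N$, this term is optimal up to constants, both for uniform convergence and for proper learning. A guarantee free of the domain size must therefore use more about the sample than the value of $m$ in \eqref{eq:ch}, whatever the learning algorithm.

Our bounds leave a factor $\log\log\log N$ undetermined for improper learners and for $13\le d<C\log^*N$. They also do not address the extreme case $m=n$. Finally, the dependence in our constructions becomes much stronger after conditioning on a few sites. It would be interesting to know whether requiring \eqref{eq:ch} under every such conditioning removes the domain size from the bound.

\end{document}
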